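# Boost-and-Split: The Optimal Cost of Guidance-Free High-Temperature Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempered law $p^{1/\tau}$, $\tau>1$, is a natural target for minority generation, but rescaling the score of a diffusion model does not sample it. Boost-and-Skip inflates the noise instead, and its published analysis identifies the output only for Gaussian data. We determine how many denoiser evaluations tempering requires, and how many are saved by inflating the noise. Suppose the data have $K$ separated modes, and the denoiser has inverse-polylogarithmic error when its input noise is boosted by a factor up to $\gamma$. Then the optimal worst-case cost is

$$K^{(\tau-1)/\min\{\gamma^2,\tau\}}$$

up to polylogarithmic factors. Boosting thus takes the $\gamma^2$-th root of the cost until $\gamma^2=\tau$, and does not improve the exponent after that. The bound is attained by *Boost-and-Split*, a noise-boosted DDPM whose trajectories occasionally split in two. It needs no guidance, backpropagation or retraining. At $\gamma^2=\tau$ it works for every bounded data distribution, with $K$ an effective number of modes and no further dependence of the cost on dimension.

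## 1 Introduction

Minority generation aims to draw samples from the low-density part of a learned distribution. Raising the temperature gives this aim a precise form. Replacing $p$ by a density proportional to $p^{1/\tau}$ can only increase the probability of a set $\{p<c\}$, and it turns the weights $w_i$ of separated modes into weights proportional to $w_i^{1/\tau}$.

Um, Kim and Ye (2025) begin with this target. They prove that dividing the score by $\tau$ fails to produce the tempered marginals, and they observe that it drives trajectories to inputs on which the network is unreliable. Their alternative, Boost-and-Skip, leaves the score unchanged and multiplies the initial noise by $\gamma>1$. It performs well in experiments, and for Gaussian data they characterize when it enlarges the output variance.

Two questions remain. Can a guidance-free sampler reach the tempered law for general data? And what is gained from a network that tolerates boosted noise? Later single-trajectory methods are justified for Gaussians or by well-separated approximations (Xu et al., 2026; Li et al., 2026). Feynman–Kac correctors are exact in the limit of infinitely many particles (Skreta et al., 2025). We know of no previous matching upper and lower bounds on the cost of this task.

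We answer both questions. Once the noise is boosted along the whole trajectory, the remaining correction to the tempered law is a nonnegative growth rate. It can be implemented by splitting particles without ever killing one. The rate can be estimated from two consecutive denoiser outputs, which the sampler computes anyway.

Our contributions are the following.

- **A sampler for arbitrary data.** With $\gamma^2=\tau$, Boost-and-Split samples the tempered law in $\tilde O(K^{1-1/\tau})$ evaluations. The guarantee includes discretization and score error, and places no lower bound on mode weights.
- **The value of a limited boost.** For separated modes and $1\le\gamma^2\le\tau$, the cost is $\tilde O(K^{(\tau-1)/\gamma^2})$. At $\tau=2$, doubling the noise variance reduces it from $K$ to $\sqrt K$.
- **Optimality.** No adaptive algorithm with black-box access to such a denoiser has a smaller exponent, for any $\gamma$ and $\tau$.

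## 2 Background

**Denoisers and the target.** Let $p_0$ be supported on a set $\mathcal M\subset\{x\in\mathbb R^d:|x|\le R\}$. Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and put $p_\sigma=p_0*\varphi_\sigma$. With $X\sim p_0$ and an independent $Z\sim\mathcal N(0,I)$, the optimal denoiser is

$$D(y,\sigma)=\mathbb E[X\mid X+\sigma Z=y]=y+\sigma^2\nabla\log p_\sigma(y).$$

Fix a final noise level $0<\sigma_*\le R$. Our target is

$$\pi_\tau(y)\propto p_{\sigma_*}(y)^{1/\tau}.$$

The variance-preserving convention differs by a deterministic rescaling, so this is the tempered marginal considered by Um et al. (2025). Smoothing is needed because $p_0$ may have no density.

**Tolerance to boosting.** A sampler accesses the data only through a measurable function $\hat D$. We call $\hat D$ *$(\gamma,\delta,\rho)$-accurate* if, for all $\sigma>0$ and $g\in[1,\gamma]$,

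$$\mathbb P\big(|\hat D(Y,\sigma)-D(Y,\sigma)|>\delta\sigma\big)\le\rho,\qquad Y=X+g\sigma Z. \tag{1}$$

Here $\delta$ is the error in noise prediction. For $\gamma=1$, condition (1) concerns only the training distribution. An exact denoiser satisfies it for every $\gamma$.

**Effective number of modes.** Define the Shtarkov sum (Shtarkov, 1987)

$$K_\sigma(\mathcal M)=\int\sup_{x\in\mathcal M}\varphi_\sigma(y-x)\,dy .$$

It is finite for bounded $\mathcal M$ and lies between $1$ and the cardinality of $\mathcal M$. It is nonincreasing in $\sigma$, since a supremum of convolutions is at most the convolution of the supremum. The sampler is given $R$ and a bound $K\ge K_{\sigma_*}(\mathcal M)$.

**Localization coordinates.** Following Eldan (2013) and Montanari (2023), we use $s=\sigma^{-2}$, $\theta=sy$, and

$$F_s(\theta)=\log\int e^{\langle\theta,x\rangle-s|x|^2/2}\,p_0(dx).$$

The normalized integrand is the posterior of $X$. Its mean is $m_s(\theta)=\nabla F_s(\theta)=D(y,\sigma)$, and its covariance is $\Sigma_s(\theta)=\nabla^2F_s(\theta)$.

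Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal.

## 3 Method

### 3.1 Towards an exact temperature sampler

Put $\beta=\gamma^{-2}$. The reverse SDE with boosted noise is $d\theta=m_s\,ds+\gamma\,dw$. Since $\partial_sF_s=-\frac12(|m_s|^2+\operatorname{tr}\Sigma_s)$, Itô's formula gives

$$\beta\,dF_s=\beta\Big(\langle m_s,d\theta\rangle-\tfrac12|m_s|^2ds\Big)+\frac{1-\beta}{2}\operatorname{tr}\Sigma_s\,ds. \tag{2}$$

Weighting the driftless process $\gamma w$ by $e^{\beta F_s}$ produces the law at temperature $\gamma^2$. The first term on the right of (2) is the Girsanov weight that the drift already supplies. The second term is what boosting alone leaves out. It is nonnegative, so it can serve as a splitting rate.

The trace requires no differentiation of the network. For an injected noise $\zeta\sim\mathcal N(0,\gamma^2hI)$, the denoiser changes by about $\Sigma\zeta$, and $\mathbb E\langle\Sigma\zeta,\zeta\rangle=\gamma^2h\operatorname{tr}\Sigma$. This motivates the algorithm below. All proofs work directly in discrete time.

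### 3.2 Boost-and-Split

Let $\varepsilon\in(0,1/10]$. Decreasing $\gamma$ if necessary, assume $\gamma^2\le\tau$. For a sufficiently large universal $C_0$, set

$$L=\log\frac{\tau KR}{\sigma_*\varepsilon},\qquad \Lambda=C_0\tau^2L,\qquad \eta=\varepsilon^2\Lambda^{-16},\qquad \xi=(\varepsilon/K)^\tau .$$

Use the grid $s_k=\sigma_*^{-2}(1+\eta)^{k-n}$ for $0\le k\le n$, where $n$ is the least integer giving $s_0\le\eta/R^2$. Put

$$h_k=\eta s_k,\qquad \hat m_k=\hat D(\theta_k/s_k,s_k^{-1/2}),\qquad B=2nK^{1-\beta}/\varepsilon.$$

1. **Initialize.** Start a tree from $\theta_0\sim\mathcal N(0,\gamma^2s_0I)$, with $\hat F_0=0$. This is a boosted start at positive signal-to-noise ratio, as in Boost-and-Skip.

2. **Boost.** Move a particle from level $k$ to level $k+1$ by
$$\theta_{k+1}=\theta_k+h_k\hat m_k+\zeta_k,\qquad \zeta_k\sim\mathcal N(0,\gamma^2h_kI).$$

3. **Split.** Compute
$$q_k=\operatorname{clip}_{[0,1]}\Big(\tfrac{\beta(1-\beta)}2\langle\hat m_{k+1}-\hat m_k,\zeta_k\rangle\Big),$$
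$$\hat F_{k+1}=\hat F_k+\langle\hat m_k,\zeta_k\rangle+\tfrac{h_k}2|\hat m_k|^2+\gamma^2\log(1+q_k).$$
With probability $q_k$, duplicate the particle. The two copies continue independently.

4. **Select.** Explore the tree depth first, and mark each leaf (a particle at level $n$) independently with probability $1/B$. Stop at the first marked leaf. If a tree is exhausted, start another.

5. **Output.** If $\gamma^2=\tau$, return $\theta_n/s_n$. Otherwise put $\kappa=\beta-1/\tau$ and
$$\hat w=\exp\big(\hat F_n-\langle\theta_n,\hat m_n\rangle+\tfrac{s_n}2|\hat m_n|^2\big),\qquad \operatorname{acc}(w)=\Big(\frac{\xi}{\operatorname{clip}_{[\xi,1]}(w)}\Big)^{\kappa}.$$
With probability $\operatorname{acc}(\hat w)$, return a draw from $\mathcal N(\hat m_n,\tau\sigma_*^2I)$. On rejection, begin a new round at Step 1.

Step 2 is the DDPM update with its noise multiplied by $\gamma$. Each move costs one denoiser evaluation, and depth-first exploration stores $O(n)$ particles.

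**Theorem 3.1.** *Let $1\le\gamma^2\le\tau$, and let $\hat D$ be $(\gamma,\eta/\sqrt d,e^{-\Lambda})$-accurate. Assume either*

*(a) $\gamma^2=\tau$, with $p_0$ an arbitrary distribution on $\mathcal M$; or*

*(b) $p_0=\sum_iw_i\delta_{x_i}$ has at most $K$ atoms, at pairwise distances at least $\Lambda\sigma_*$.*

*Then the output of Boost-and-Split is within $C\varepsilon$ of $\pi_\tau$ in total variation. The expected number of denoiser evaluations is at most*

$$2\Lambda^{34}\,\varepsilon^{-4-\tau/\gamma^2}\,K^{(\tau-1)/\gamma^2}.$$

See Appendix B.4 for the proof. The separation in (b) concerns only the final noise level. Every finitely supported $p_0$ satisfies it once $\sigma_*$ is small, and the cost depends only polylogarithmically on $1/\sigma_*$.

### 3.3 Rationale behind Boost-and-Split

Two facts control the trees.

**Every subtree has bounded expected size.** For a probability measure $\nu$ on $\mathcal M$, define

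$$u^\nu_\sigma(y)=(2\pi\gamma^2\sigma^2)^{-d/2}\Big(\int e^{-|y-x|^2/2\sigma^2}\nu(dx)\Big)^{\beta}. \tag{3}$$

For $\nu=p_0$, this is the density of $y=\theta/s$ under the measure $e^{\beta F_s}\mathcal N(0,\gamma^2sI)$. It is the ideal density of particles.

**Proposition 3.2.** *Let $\sigma\ge\sigma_*$, and let $\nu$ be any probability measure on $\mathcal M$.*

*(a) We have $u^\nu_\sigma(\mathbb R^d)\ge1$, and $u_\sigma^\nu(A)\le K^{1-\beta}\,(\nu*\varphi_{\gamma\sigma})(A)^\beta$ for every measurable $A$.*

*(b) Let $H(y)=\mathbb E\,e^{|x-m|^2/4\sigma^2}$, where $x$ follows the posterior at $(y,\sigma)$ under the prior $\nu$, and $m$ is its mean. Then $\int H^{\beta/2}u_\sigma^\nu\le K^2$.*

See Appendix B.1 for the proof. The descendants of a particle solve the same tempering problem, with the particle's posterior as the prior. That posterior is still supported on $\mathcal M$, so part (a) bounds the expected size of every ideal subtree by $K^{1-\beta}$. Part (b) shows that nearly all particles have a posterior of width $\sigma$ times a logarithmic factor. This permits a step size that does not depend on $d$.

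**Selection has small multiplicative bias.** Let $W_k$ be the law of the driftless walk $(\theta_0,\dots,\theta_k)$ with the initial law and noise variances of Steps 1–2. Abbreviate $F_k=F_{s_k}(\theta_k)$, and define

$$\Pi_k=e^{\beta F_k}W_k,\qquad \bar\Pi=\Pi_n/\Pi_n(\text{all paths}).$$

Under $\bar\Pi$, the endpoint $\theta_n/s_n$ has law $\pi_{\gamma^2}$.

**Proposition 3.3.** *Let $p_0$ be any distribution on $\mathcal M$, and let $\hat D$ be as in Theorem 3.1. There is a set $\mathcal G$ of paths such that:*

*(a) $\bar\Pi(\mathcal G)\ge1-\xi$.*

*(b) On $\mathcal G$, we have $|F_n-\hat F_n|\le\varepsilon$ and $|\hat m_n-m_{s_n}(\theta_n)|\le\eta\sigma_*/\sqrt d$.*

*(c) With probability at least $1-\xi$, the path selected in Step 4 equals a random path whose law lies between $e^{-4\varepsilon}\bar\Pi(\cdot\mid\mathcal G)$ and $e^{4\varepsilon}\bar\Pi(\cdot\mid\mathcal G)$.*

See Appendices B.2 and B.3 for the proof. Because the main error in (c) is multiplicative, it survives the rare acceptance in Step 5. The total cost is $K^{1-\beta}$ for selection times $K^{\tau\beta-1}$ for acceptance, which is $K^{(\tau-1)\beta}$.

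## 4 Optimality

The next result applies to all randomized algorithms that evaluate $\hat D$ at adaptively chosen inputs and noise levels. Computation between evaluations is unrestricted.

**Theorem 4.1.** *There are universal constants $c,C>0$ with the following property. Let $\tau>1$, $\delta,\rho\in(0,1/2]$, and let $K\ge3$ and $d\ge1$ be integers. Put $T=\tau dK^{1/d}$ and $\Delta=c\delta/T^3$, and let $\sigma_*\le c\Delta/T$. Consider distributions with at most $K$ atoms in the unit ball, at pairwise distances at least $\Delta$.*

*Suppose an algorithm samples $\pi_\tau$ within total variation $1/10$, using at most $Q$ evaluations in expectation, for every such distribution and every admissible denoiser.*

*(a) If admissible means $|\hat D-D|\le\delta\sigma$ at every input, then*
$$Q\ge c^dK^{1-1/\tau}-1.$$

*(b) If admissible means $(\gamma,\delta,\rho)$-accurate, where $1\le\gamma^2\le\tau$ and $d\ge C(\tau\log K)^2\log(1/\rho)$, then*
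$$Q\ge \frac{c\,\delta}{\sqrt d}\,(K-1)^{(\tau-1)/\gamma^2}-1.$$

See Appendix B.5 for the proof. The upper and lower bounds meet in a common model.

**Corollary 4.2.** *Fix $\tau>1$, $\gamma\ge1$ and a sufficiently small constant $\varepsilon$. Let $K\to\infty$ with $R=1$, $\sigma_*=K^{-5}$ and $d=\lceil\log^4K\rceil$. Consider the distributions of Theorem 3.1(b), with $(\gamma,\eta/\sqrt d,e^{-\Lambda})$-accurate denoisers. The minimax expected cost of sampling $\pi_\tau$ within total variation $1/10$ is*

$$K^{(\tau-1)/\min\{\gamma^2,\tau\}}$$

*up to factors polylogarithmic in $K$.*

*Proof.* Here $\Lambda=\Theta(\log K)$, and $\sqrt d/\eta$ is polylogarithmic. Theorem 3.1 gives the upper bound. For $\gamma^2\le\tau$, Theorem 4.1(b) gives the lower bound.

For $\gamma^2>\tau$, apply Theorem 4.1(a) in dimension one and place the data on the first axis of $\mathbb R^d$. The denoiser is then the one-dimensional denoiser of the first coordinate, and the first marginal of $\pi_\tau$ is the one-dimensional target.

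In both applications, $\sigma_*\le c\Delta/T$ and $\Delta\ge\Lambda\sigma_*$ for large $K$. ∎

Taking $K=e^{ad}$ in Theorem 4.1(a), with $a$ large in terms of $\tau$, gives a lower bound exponential in $d$ while $1/\sigma_*$ and $1/\delta$ are polynomial in $d$. So no choice of initialization, score rescaling or time shift makes a single trajectory of polynomial length a correct temperature sampler for all data in this model.

## 5 Conclusion

Noise boosting and splitting together sample the tempered law of any bounded distribution. A network that tolerates a boost $\gamma$ reduces the optimal exponent from $\tau-1$ to $(\tau-1)/\min\{\gamma^2,\tau\}$. This quantifies the benefit of the mechanism behind Boost-and-Skip, and it suggests training denoisers to remain accurate under inflated noise.

The results have limitations. The quantity $K$ can be exponential in the intrinsic dimension, and Theorem 4.1 shows that the resulting cost is unavoidable in the worst case. For $\gamma^2<\tau$ our upper bound covers only separated modes. Both lower bounds require $\delta>0$. The second weakens with $\delta$, so it leaves room for gains from denoisers whose error is polynomially small in $K$. We have not optimized the logarithmic factors, and we report no experiments.

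## Impact Statement

This work is theoretical. Better access to rare modes can improve the coverage of generative models, but it may also expose rare memorized training examples.

## References

- Akhound-Sadegh, T., et al. Progressive inference-time annealing of diffusion models for sampling from Boltzmann densities. arXiv:2506.16471, 2025.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Goyal, K. and Yadav, S. Tempering does not commute with diffusion. arXiv:2611.41505, 2026.
- Grassberger, P. Pruned-enriched Rosenbluth method. *Physical Review E*, 1997.
- Harris, S. and Roberts, M. The many-to-few lemma and multiple spines. *Ann. Inst. H. Poincaré Probab. Statist.*, 2017.
- Li, G., Cai, C. and Wei, Y. Dimension-free convergence of diffusion models for approximate Gaussian mixtures. Preprint, 2025.
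- Li, P., Aksan, E., Ichim, A.-E., Beeler, T. and Sorkine-Hornung, O. Diversify diffusion with temperature sampling and variance-corrective time shifting. arXiv:2607.10853, 2026.
- Montanari, A. Sampling, diffusions, and stochastic localization. Preprint, 2023.
- Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. Preprint, 2023.
- Ramani, S., Blu, T. and Unser, M. Monte-Carlo SURE. *IEEE Trans. Image Processing*, 2008.
- Shih, A., Sadigh, D. and Ermon, S. Long horizon temperature scaling. *ICML*, 2023.
- Shtarkov, Y. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- Skreta, M., et al. The superposition of diffusion models using the Itô density estimator. Preprint, 2024.
- Skreta, M., et al. Feynman–Kac correctors in diffusion. *ICML*, 2025. arXiv:2503.02819.
- Strasman, S., et al. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.
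- Um, S., Kim, B. and Ye, J. C. Boost-and-Skip: A simple guidance-free diffusion for minority generation. *ICML*, 2025. arXiv:2502.06516.
- Xu, Y., Wu, Y., Park, S., Zhou, Z. and Tulsiani, S. Temporal score rescaling for temperature sampling in diffusion and flow models. *ICML*, 2026. arXiv:2510.01184.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Related Work

**Temperature sampling.** Scaling the injected noise is an established heuristic, known not to temper exactly (Shih et al., 2023; Xu et al., 2026). Xu et al. (2026) control the variance within modes while preserving their weights. Li et al. (2026) aim at the weights $w_i^{1/\tau}$ through an approximate time shift. Goyal and Yadav (2026) describe the failure of tempering to commute with noising in terms of posterior covariance.

**Particle methods.** The closest work is Skreta et al. (2025); see also Akhound-Sadegh et al. (2025). The weighted diffusion in (2) follows, up to normalization, from the conversion rules in Table 1 of Skreta et al., and we do not claim that identity as new. Our contributions are the pure-splitting sampler, its distribution-free cost bound, the trade-off in $\gamma$, and the matching lower bounds. Strasman et al. (2026) give general finite-particle error bounds for guided diffusion. Xun and Price (2026) prove query lower bounds for untempered sampling.

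**Borrowed tools.** Depth-first splitting appears in Grassberger (1997). We use the standard first- and second-moment formulas for branching processes (Harris and Roberts, 2017). Finite-difference divergence estimates appear in Ramani et al. (2008), and likelihood tracking along a diffusion path in Skreta et al. (2024). Li, Cai and Wei (2025) prove dimension-free discretization bounds for untempered mixtures. Mourtada (2023) studies the geometry of the Gaussian Shtarkov sum.

## B Proofs

In B.1–B.4, the constants $C$ and those in $O(\cdot)$ do not depend on $C_0$, which is chosen last. Put $r=\sqrt\eta\,\Lambda^2=\varepsilon\Lambda^{-6}$. Since $n\le1+2\eta^{-1}\log(R^2/(\sigma_*^2\eta))$, for large $C_0$ we have

$$n+1\le\Lambda/\eta,\qquad nr^2\le\Lambda^5,\qquad nr^3\le\varepsilon/\Lambda,\qquad 4\gamma^2\le\Lambda,\qquad \beta\Lambda\ge C_0\tau L. \tag{4}$$

We also use $\mathbb P(|Z|^2>4d\Lambda)\le2e^{-\Lambda}$, which follows from $\mathbb Ee^{|Z|^2/4d}\le2$.

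### B.1 Proof of Proposition 3.2

(a) Put $g(x)=e^{-\beta|y-x|^2/2\sigma^2}$. Jensen's inequality and $g^{1/\beta}\le g\,(\sup_{\mathcal M}g)^{1/\beta-1}$ give

$$(\nu*\varphi_{\gamma\sigma})(y)\le u_\sigma^\nu(y)\le\Big(\sup_{x\in\mathcal M}\varphi_{\gamma\sigma}(y-x)\Big)^{1-\beta}(\nu*\varphi_{\gamma\sigma})(y)^\beta .$$

The lower bound integrates to one. By Hölder's inequality,

$$u^\nu_\sigma(A)\le K_{\gamma\sigma}(\mathcal M)^{1-\beta}(\nu*\varphi_{\gamma\sigma})(A)^\beta. \tag{5}$$

This proves (a), because $\gamma\sigma\ge\sigma_*$.

(b) Let $x,x'$ be independent posterior draws. By Jensen's inequality, $H\le\mathbb Ee^{|x-x'|^2/4\sigma^2}$. With $\bar x=(x+x')/2$,

$$\tfrac12|y-x|^2+\tfrac12|y-x'|^2-\tfrac14|x-x'|^2=|y-\bar x|^2.$$

Let $\bar\nu$ be the law of the midpoint of two independent draws from $\nu$. Then

$$H(y)^{\beta/2}u_\sigma^\nu(y)\le(2\pi\gamma^2\sigma^2)^{-d/2}\Big(\int e^{-|y-\bar x|^2/\sigma^2}\bar\nu(d\bar x)\Big)^{\beta/2}.$$

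The right side is (3) with $(\nu,\sigma,\beta,\gamma)$ replaced by $(\bar\nu,\sigma/\sqrt2,\beta/2,\sqrt2\gamma)$. By (5), its integral is at most $K_{\gamma\sigma}((\mathcal M+\mathcal M)/2)$.

Put $f(y)=\sup_{x\in\mathcal M}\varphi_{\sqrt2\gamma\sigma}(y-x)$. The law $\mathcal N(\bar x,\gamma^2\sigma^2I)$ is that of the average of independent draws from $\mathcal N(x,2\gamma^2\sigma^2I)$ and $\mathcal N(x',2\gamma^2\sigma^2I)$. Its density is therefore bounded, uniformly in $x,x'\in\mathcal M$, by $2^d(f*f)(2y)$. This function has integral $(\int f)^2\le K^2$. ∎

### B.2 One-step estimates

Write $m_k=m_{s_k}(\theta_k)$, and let $\mathbb E_x$ denote expectation under the posterior at $(s_k,\theta_k)$. Call $\theta_k$ *regular* if

$$|\hat m_k-m_k|\le\eta/\sqrt{ds_k}\qquad\text{and}\qquad\mathbb E_xe^{s_k|x-m_k|^2/4}\le e^\Lambda .$$

By (1), Proposition 3.2 and Markov's inequality,

$$\Pi_k(\theta_k\text{ is irregular})\le2K^2e^{-\beta\Lambda/2}. \tag{6}$$

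Call step $k$ *tame* if

$$|\zeta_k|^2\le4\gamma^2h_kd\Lambda\qquad\text{and}\qquad\mathbb E_xe^{|\langle x-m_k,\zeta_k\rangle|/r}\le e.$$

Let $\Sigma_k$ be the posterior covariance, and define

$$\mathcal E_k=F_k-\hat F_k,\qquad M_k=\tfrac\beta2\langle\zeta_k,\Sigma_k\zeta_k\rangle-\tfrac{h_k}2\operatorname{tr}\Sigma_k,$$

$$G_k=\exp\Big(\beta\big[F_{k+1}-F_k-\langle\hat m_k,\zeta_k\rangle-\tfrac{h_k}2|\hat m_k|^2\big]\Big)=\Big(\mathbb E_xe^{\langle x-\hat m_k,\zeta_k\rangle-h_k|x-\hat m_k|^2/2}\Big)^\beta .$$

Thus $\mathcal E_{k+1}-\mathcal E_k=\gamma^2\log G_k-\gamma^2\log(1+q_k)$.

**Lemma B.1.** *Fix a regular $\theta_k$ and draw $\zeta_k$ as in Step 2.*

*(i) The step is tame with probability at least $1-8e^{-\Lambda}$. Also $\mathbb EG_k^2\le C$ and $\mathbb Ee^{\pm M_k/r}\le e^{r^2}$.*

*(ii) If the step is tame, then $1/2\le G_k\le2$.*

*(iii) If the step is tame and $\theta_{k+1}$ is regular, then $q_k\le Cr^2$ and $\mathcal E_{k+1}-\mathcal E_k=M_k+O(r^3)$.*

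*Proof.* Drop the index $k$, and put

$$U^2=s|x-m|^2,\qquad a=\langle x-m,\zeta\rangle,\qquad b=\tfrac h2|x-\hat m|^2\le\eta(U^2+1).$$

Regularity and Jensen's inequality give $\mathbb E_xe^{U^2/4\Lambda}\le e$. Hence

$$h\operatorname{tr}\Sigma\le4\eta\Lambda\le r^2,\qquad\mathbb E_xe^{b/r^2}\le e^2,\qquad\mathbb E_xb=\tfrac h2\operatorname{tr}\Sigma+O(r^3).$$

(i) Given $x$, the variable $a$ is centered Gaussian with variance $\gamma^2\eta U^2$. Therefore

$$\mathbb E_\zeta\mathbb E_xe^{\Lambda|a|/r}\le2\,\mathbb E_xe^{\gamma^2U^2/2\Lambda^2}\le2e.$$

Except with probability $2e\cdot e^{-\Lambda}$, we have $\mathbb E_xe^{\Lambda|a|/r}\le e^\Lambda$, and then $\mathbb E_xe^{|a|/r}\le e$ by Jensen's inequality. Adding the tail probability for $|\zeta|$ proves the first claim.

Using $t^{2\beta}\le1+t^2$ and Jensen's inequality,

$$\mathbb EG^2\le1+\mathbb E_xe^{2\gamma^2h|x-\hat m|^2}\le1+\mathbb E_xe^{4\gamma^2\eta(U^2+1)}\le C.$$

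Finally, $M=\frac12\sum_i\lambda_i(z_i^2-1)$ for independent standard normal $z_i$, where the $\lambda_i\ge0$ are the eigenvalues of $h\Sigma$ and $\sum_i\lambda_i\le r^2$. The last claim follows from $\mathbb Ee^{t(z_i^2-1)}\le e^{2t^2}$ for $|t|\le1/4$.

(ii) For $b\ge0$, both $|e^{a-b}-1-a-a^2/2+b|$ and $|ae^{a-b}-a-a^2|$ are at most $C(|a|^3+|a|b+b^2)e^{|a|}$. On a tame step, the exponential moments of $a/r$ and $b/r^2$ and Hölder's inequality show that this bound has posterior mean $O(r^3)$.

Put $V=\langle\zeta,\Sigma\zeta\rangle=\mathbb E_xa^2=O(r^2)$. Since $\mathbb E_xa=0$,

$$\mathbb E_xe^{a-b}=1+\tfrac12V-\tfrac h2\operatorname{tr}\Sigma+O(r^3),\qquad\mathbb E_xae^{a-b}=V+O(r^3). \tag{7}$$

Also $|\langle\hat m-m,\zeta\rangle|\le2\gamma\sqrt\Lambda\,\eta^{3/2}\le r^3$. Consequently

$$\gamma^2\log G=\tfrac12V-\tfrac h2\operatorname{tr}\Sigma+O(r^3), \tag{8}$$

which is $O(r^2)$. This proves (ii).

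(iii) The next posterior is the current one reweighted by $e^{a-b}$. By (7),

$$\langle m_{k+1}-m_k,\zeta\rangle=\frac{\mathbb E_xae^{a-b}}{\mathbb E_xe^{a-b}}=V+O(r^3).$$

Both states are regular, so replacing the two means by their estimates changes this by at most $2r^3$. The number $\beta(1-\beta)V/2$ lies in $[0,1]$, so clipping cannot increase the error. Thus $q=\frac{\beta(1-\beta)}2V+O(\beta r^3)$, and

$$\gamma^2\log(1+q)=\tfrac{1-\beta}2V+O(r^3).$$

Subtracting this from (8) gives the claim. ∎

**The initial draw.** Repeat the argument for (i) with $x\sim p_0$, $a=\langle x,\theta_0\rangle$ and $b=s_0|x|^2/2\le\eta/2$. Given $x$, the variance of $a$ is at most $\gamma^2\eta$. On the event $\mathbb E_xe^{|a|/r}\le e$, Jensen's inequality gives $-r-\eta/2\le F_0\le r$. Hence

$$\mathbb P(|F_0|>2r)\le8e^{-\Lambda},\qquad\mathbb Ee^{2\beta F_0}\le C. \tag{9}$$

### B.3 Proof of Proposition 3.3

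Let $P_k$ be the law of a path generated by Steps 1–2 without splitting. Let $\mu_k(A)$ be the expected number of level-$k$ particles in one tree whose path lies in $A$. Multiplying the mean offspring numbers and the Gaussian likelihood ratios gives the exact identity

$$\mu_k=\prod_{j<k}(1+q_j)\,P_k=e^{\beta\hat F_k}W_k. \tag{10}$$

Call a path *good* if $|F_0|\le2r$, all its states are regular, all its steps are tame, and $|\mathcal E_j|\le\varepsilon$ at all its levels. Otherwise call it *bad*. Let $\mathcal G$ be the set of good paths to level $n$. Part (b) holds by definition.

**Step 1: bad paths are rare.** Let $\mathcal B_k$ be the set of paths to level $k$ that first become bad at that level. We claim that

$$\mu_k(\mathcal B_k)+\Pi_k(\mathcal B_k)\le CK^2e^{-\beta\Lambda/2}. \tag{11}$$

Consider level $k+1$. Let $\lambda$ be the measure obtained by restricting $\Pi_k$ to good paths and then making one move by Step 2. Its mass is at most $K$. On extensions of good paths, $\mu_{k+1}\le3\lambda$ and $\Pi_{k+1}=G_k\lambda$. It therefore suffices to bound $\int_{\mathcal B_{k+1}}(1+G_k)\,d\lambda$. There are three cases.

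- *The last step is not tame.* Cauchy–Schwarz and Lemma B.1(i) bound the contribution by $CKe^{-\Lambda/2}$.

- *The last step is tame and $\theta_{k+1}$ is irregular.* Here $1+G_k\le3G_k$, so (6) bounds the contribution by $6K^2e^{-\beta\Lambda/2}$.

- *All steps are tame and all states regular, but $|\mathcal E_{k+1}|>\varepsilon$.* Lemma B.1(iii) and (4) imply
$$\Big|\sum_{j\le k}M_j\mathbf 1\{\theta_j\text{ regular}\}\Big|>\varepsilon/2.$$
Iterating the exponential moment bound in Lemma B.1(i), this event has $P_{k+1}$-probability at most $2e^{nr^2-\varepsilon/2r}\le2e^{\Lambda^5-\Lambda^6/2}$. By (10) and $q_j\le Cr^2$, we have $\lambda\le e^{C\Lambda^5}P_{k+1}$. Since $G_k\le2$, the contribution is at most $e^{-\Lambda}$.

At level zero take $\lambda=W_0$ and $G=e^{\beta F_0}$. The first two cases apply, with $|F_0|\le2r$ in place of tameness and (9) in place of the lemma. This proves (11).

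Next, $e^{F_n-F_k}$ is the expectation of $e^{\langle\theta_n-\theta_k,x\rangle-(s_n-s_k)|x|^2/2}$ under the posterior at level $k$. Applying Proposition 3.2(a) to that posterior gives

$$\mathbb E_{W_n}\big[e^{\beta(F_n-F_k)}\mid\theta_0,\dots,\theta_k\big]\le K^{1-\beta}. \tag{12}$$

By (11) and (12), both $\Pi_n(\mathcal G^c)$ and the probability that a tree contains a bad path are at most

$$C(n+1)K^3e^{-\beta\Lambda/2}\le\xi/B. \tag{13}$$

To check the last inequality, note that $B$ times its left side is at most $C\Lambda^{34}\varepsilon^{-5}K^4e^{-C_0\tau L/2}$. For large $C_0$ this is at most $e^{-\tau L}\le\xi$. Since $\Pi_n$ has mass at least one, part (a) follows.

**Step 2: a second-moment bound.** Condition on a particle with a good path at level $k$. By the calculation in (10), and then (12), its expected number of good descendant leaves is

$$\mathbb E_{W_n}\big[e^{\beta(\hat F_n-\hat F_k)}\mathbf 1_{\mathcal G}\mid\theta_0,\dots,\theta_k\big]\le e^{2\varepsilon}K^{1-\beta}\le2K^{1-\beta}.$$

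Let $N$ be the number of good leaves in a tree, and let $f\ge0$ be a function of a path. Group the ordered pairs of distinct good leaves by the split at which they separate. The two subtrees at that split are conditionally independent, and each path contains at most $n$ splits. Therefore

$$\mathbb E\sum_{v\text{ good}}f(v)(N-1)\le2nK^{1-\beta}\,\mathbb E\sum_{v\text{ good}}f(v)=\varepsilon B\int_{\mathcal G}f\,d\mu_n. \tag{14}$$

**Step 3: selection.** Continue the search through an infinite sequence of independent trees, and let $v^*$ be the first marked good leaf.

The actual search visits $B$ leaves in expectation. Every tree has a leaf, so the search starts at most $B$ trees in expectation. Whether a tree is started depends only on earlier trees. By (13), some started tree contains a bad path with probability at most $\xi$. Outside that event, the selected leaf is $v^*$.

Let $J(v)\le N-1$ count the good leaves preceding $v$ in its tree. The trees are identically distributed, so the law of the path of $v^*$ is proportional to the measure

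$$f\mapsto\mathbb E\sum_{v\text{ good}}f(v)(1-1/B)^{J(v)}.$$

By Bernoulli's inequality and (14), this measure lies between $(1-\varepsilon)\mu_n|_{\mathcal G}$ and $\mu_n|_{\mathcal G}$. On $\mathcal G$, the measures $\mu_n$ and $\Pi_n$ agree within a factor $e^{\varepsilon}$. Normalizing proves (c). ∎

### B.4 Proof of Theorem 3.1

We need one fact about separated atoms.

**Lemma B.2.** *Let $p_0=\sum_iw_i\delta_{x_i}$ have at most $K$ atoms, at pairwise distances at least $\Delta$. For $t\ge1$, put $\omega_i^{(t)}=w_i^{1/t}/\sum_jw_j^{1/t}$. Then*

$$\operatorname{TV}\Big(\pi_t,\sum_i\omega_i^{(t)}\mathcal N(x_i,t\sigma_*^2I)\Big)\le Ke^{-\Delta^2/8t\sigma_*^2}.$$

*Proof.* Let $u$ be (3) with $\gamma^2=t$, $\nu=p_0$ and $\sigma=\sigma_*$. Put $f_i=w_i^{1/t}\varphi_{\sqrt t\sigma_*}(\cdot-x_i)$. Then $\max_if_i\le u\le\sum_if_i$. By a union bound over half-spaces, each $f_i$ has at most a fraction $Ke^{-\Delta^2/8t\sigma_*^2}$ of its mass outside the Voronoi cell of $x_i$. The same number thus bounds $1-\int u/\int\sum_if_i$, which in turn bounds the total variation distance. ∎

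**Cost.** No particle is killed, so every evaluation lies on the path to a visited leaf. One round therefore costs at most $(n+1)B\le2\Lambda^{34}\varepsilon^{-5}K^{1-\beta}$ in expectation. Each round ends the algorithm with probability at least $\xi^{\beta-1/\tau}=(\varepsilon/K)^{\tau\beta-1}$. Wald's identity gives the stated bound.

**Accuracy when $\gamma^2=\tau$.** By Proposition 3.3, the total variation error is at most $e^{4\varepsilon}-1+2\xi=O(\varepsilon)$.

**Accuracy when $\gamma^2<\tau$.** For each $i$ with $w_i\ge e^{-\Lambda}$, let $V_i$ be the set of $y$ satisfying

$$|y-x_i|^2\le4\gamma^2\sigma_*^2d\Lambda,\qquad|\langle y-x_i,x_j-x_i\rangle|\le\tfrac14|x_j-x_i|^2\quad\text{for all }j.$$

For the other $i$, let $V_i$ be empty. The sets $V_i$ lie in the interiors of distinct Voronoi cells, so they are disjoint. Let $I(y)$ be the index of the set containing $y$, with a separate failure value if there is none.

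By Lemma B.2 and Gaussian tail bounds, the law of $I$ under $\pi_{\gamma^2}$ differs from $\omega^{(\gamma^2)}$ in total variation by at most

$$3Ke^{-\Lambda^2/32\gamma^2}+2e^{-\Lambda}+Ke^{-\beta\Lambda}\le\xi.$$

The last term accounts for the atoms with $w_i<e^{-\Lambda}$. Under $\bar\Pi(\cdot\mid\mathcal G)$, the difference is at most $2\xi$.

Consider a good path with $y=\theta_n/s_n\in V_i$. Let $\nu_j$ be the final posterior weight of $x_j$, and put $d_j=|x_j-x_i|/\sigma_*$. For $j\ne i$ we have $d_j\ge\Lambda$ and $\nu_j\le w_je^{\Lambda-d_j^2/4}$. Hence $\sum_{j\ne i}\nu_jd_j^2\le\varepsilon$. Combining this with the definition of $V_i$ and Proposition 3.3(b),

$$\nu_i\ge1-\varepsilon,\qquad|\hat m_n-x_i|\le2\varepsilon\sigma_*,\qquad|\langle y-x_i,\hat m_n-x_i\rangle|\le2\varepsilon\sigma_*^2 .$$

Bayes' rule now gives

$$\log\frac{\hat w}{w_i}=-\mathcal E_n-\log\nu_i-s_n\langle y-x_i,\hat m_n-x_i\rangle+\tfrac{s_n}2|\hat m_n-x_i|^2=O(\varepsilon).$$

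The path is thus accepted with probability $e^{O(\varepsilon)}\operatorname{acc}(w_i)$. If it is accepted, the output law is within $O(\varepsilon)$ of $\mathcal N(x_i,\tau\sigma_*^2I)$.

By Proposition 3.3(c), the sub-probability law of the output of one round differs from

$$\sum_i\omega_i^{(\gamma^2)}\operatorname{acc}(w_i)\,\mathcal N(x_i,\tau\sigma_*^2I)$$

by $O(\varepsilon S+\xi)$ in total variation, where $S$ is the mass of this mixture. Since $S\ge\xi^\kappa\ge\xi/\varepsilon$, the normalized laws differ by $O(\varepsilon)$.

The mixture weights are proportional to $\min\{w_i^{1/\tau},w_i^\beta\xi^{-\kappa}\}$. This equals $w_i^{1/\tau}$ whenever $w_i\ge\xi$. The remaining atoms contribute at most $K\xi^{1/\tau}=\varepsilon$ to $\sum_iw_i^{1/\tau}\ge1$. Lemma B.2 with $t=\tau$ completes the proof. ∎

### B.5 Proof of Theorem 4.1

Both constructions hide a small cluster of atoms at a random location. The cluster carries at least half of the weights $\omega^{(\tau)}$. We use convenient units and rescale to the unit ball afterwards. Rescaling does not change $\delta$.

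**A common reduction.** Since $\tau(d+\log K)\le T$ and $\sigma_*\le c\Delta/T$, Lemma B.2 shows that $\pi_\tau$ gives probability at least $0.48$ to the $\Delta$-neighborhood of the cluster. By Markov's inequality, the algorithm returns a point in that neighborhood after at most $10Q$ evaluations with probability at least $0.48-0.1-0.1>1/4$.

In each construction, $\hat D$ agrees with a fixed *null denoiser* except at queries that we call *hits*. An output in the above neighborhood also counts as a hit. Until its first hit, the algorithm behaves as it does with the null denoiser, and that run is independent of the hidden location. So if each fixed query or output is a hit with probability at most $\varrho$, then

$$(10Q+1)\varrho\ge1/4. \tag{15}$$

**Part (a).** We may assume $K^{(1-1/\tau)/d}\ge24$, as the claim is otherwise trivial. Put

$$\ell=\lfloor(K/2)^{1/d}\rfloor,\qquad q=\lfloor\ell^{1-1/\tau}\rfloor-2\ge K^{(1-1/\tau)/d}/8,\qquad b=c_1\delta/(qd^{3/2}),$$

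where $c_1$ is a small universal constant. The null denoiser $D^0$ is that of the uniform law on $\{0,\dots,q+1\}^d$.

Choose $z$ uniformly from $\{1,\dots,q\}^d$. Split the atom at $z$ equally among the $\ell^d$ points of a grid of spacing $b/\ell$ in $z+[0,b]^d$. The resulting law has at most $2\ell^d\le K$ atoms, and it is $\Delta$-separated after rescaling. The cluster has at least half the tempered weight because $\ell^{d(1-1/\tau)}\ge(q+2)^d$.

A query is a hit if $\|y-z\|_\infty<1$. Answer hits with the true denoiser $D$, and all other queries with $D^0$. An open cube of side two contains at most $2^d$ lattice points, so $\varrho\le(2/q)^d$. The claim follows from (15) once we verify admissibility.

Suppose $t=\|y-z\|_\infty\ge1$, and put $\lambda=t/2\sigma^2$. A lattice neighbor $z'$ of $z$ satisfies $|y-z|^2-|y-z'|^2=2t-1\ge t$, and $z'$ is an atom of both laws. Let $g(x)\propto e^{-|y-x|^2/2\sigma^2}$, normalized by $g(z')=1$. Then $g(z)\le e^{-\lambda}$.

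Every cluster point $x$ satisfies $|\log(g(x)/g(z))|\le3bd\lambda\le\lambda/2$. Hence

$$g(x)\le e^{-\lambda/2},\qquad|g(x)-g(z)|\le3bd\lambda e^{-\lambda/2}.$$

The sum of $g(v)(v-D^0)$ over the original lattice is zero. So $D-D^0$ is the cluster average of $g(x)(x-D^0)-g(z)(z-D^0)$, divided by a normalizer that is at least $g(z')=1$. Since $|z-D^0|\le(q+1)\sqrt d$,

$$|D-D^0|\le Cqd^{3/2}b\,(1+\lambda)e^{-\lambda/2}\le\frac{Cqd^{3/2}b}{\sqrt{2\lambda}}\le\delta\sigma .$$

This proves (a).

**Part (b).** Put

$$H=\tau\log K,\quad A^2=\gamma^2d\Big(1+\frac1H\Big),\quad b=\frac1{144A^2},\quad\omega=(K-1)^{1-\tau},\quad\ell=\frac{\delta}{64A\omega}.$$

We will prove $Q\ge c\,\ell^{1/\gamma^2}-1$. This implies the claim, since $A^{1/\gamma^2}\le C\sqrt d$. We may assume $\ell>1$. Then $\omega\le\delta/64$ and $\log\ell\le H$.

Choose $z$ uniformly from the unit sphere. Give mass $1-\omega$ to the origin. Divide mass $\omega$ equally among $K-1$ points within distance $b$ of $z$, taken from a grid of spacing $b/(2\sqrt d\,K^{1/d})$. This law is $\Delta$-separated after rescaling. The cluster's unnormalized tempered weight is exactly one, and the origin's is at most one.

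The null denoiser is zero. Put $\sigma_1=1/(8A)$, and define the hits by

$$\begin{cases}|y-z|\le1/2,&\text{if }\sigma\le\sigma_1,\\[2pt] |y-z|\le A\sigma\ \text{ and }\ |y|^2-|y-z|^2\ge2\sigma^2\log\ell,&\text{if }\sigma>\sigma_1.\end{cases}$$

Answer hits with $D$, and all other queries with zero.

*Admissibility.* Put $A'=A(1-1/(8H))$, so that $A'^2\ge\gamma^2d(1+1/(2H))$. The chi-square tail bound gives $\mathbb P(\gamma|Z|>A')\le e^{-d/(32H^2)}\le\rho$. It suffices to prove $|D(y,\sigma)|\le\delta\sigma$ whenever $y$ is within $A'\sigma$ of an atom and the query is not a hit. Note that

$$|D(y,\sigma)|\le4\omega\max_{x\text{ in the cluster}}e^{(|y|^2-|y-x|^2)/2\sigma^2}. \tag{16}$$

Suppose $\sigma\le\sigma_1$. Then $y$ is within $1/8$ of an atom. That atom must be the origin, since the query is not a hit. Each cluster point has $|y-x|\ge3/4$, so (16) gives $|D|\le4\omega e^{-1/4\sigma^2}\le\delta\sigma$.

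Suppose $\sigma>\sigma_1$. Since $b\le(A-A')\sigma_1$, either $|y|\le A\sigma$ or $|y-z|\le A\sigma$. In either case the second hit condition would imply the first, so the second condition fails. Moreover $|y-z|\le A\sigma+1\le9A\sigma$. Every cluster point therefore satisfies

$$|y-z|^2-|y-x|^2\le18bA\sigma\le\sigma^2.$$

Now (16) gives $|D|\le8\omega\ell=\delta\sigma_1\le\delta\sigma$.

*Probability of a hit.* We use the spherical cap bound (Ball, 1997, Lemma 2.2): for a fixed unit vector $v$ and $0\le t<1$, we have $\mathbb P(\langle v,z\rangle\ge t)\le e^{-dt^2/2}$.

Let $\phi$ be the angle between $y$ and $z$. If $|y-z|\le1/2$, then $\cos\phi\ge\sqrt3/2$, which has probability at most $e^{-3d/8}\le1/\ell$. This covers small-noise queries and the output.

For a hit with $\sigma>\sigma_1$, the angle is acute and

$$\sin^2\phi\le\frac{|y-z|^2}{|y|^2}\le\frac{A^2}{A^2+2\log\ell}.$$

Since $d\ge2H^2$ and $\log\ell\le H$, such a hit has probability at most

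$$\exp\Big(-\frac{d\log\ell}{A^2+2\log\ell}\Big)\le\exp\Big(-\frac{\log\ell}{\gamma^2(1+2/H)}\Big)\le e^2\ell^{-1/\gamma^2}.$$

Substituting into (15) completes the proof. ∎
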